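\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A short proof that chordal pairwise comparison data can be completed
without increasing the triad measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furtado and Johnson proved that an incomplete pairwise comparison matrix with
a chordal graph has a completion with the same maximum $3$-cycle product. We
give a short, self-contained proof, based on one inequality for cycle
products. It uses nothing about chordal graphs except their definition, and it
fills the missing entries in any order. For an arbitrary graph, the same
argument gives a formula for the least maximum $3$-cycle product of a
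completion.
\end{abstract}

\section{Introduction}

Ratio comparisons among $n$ alternatives are recorded in a \emph{reciprocal}
matrix, that is, a positive $n$-by-$n$ matrix $A=[a_{ij}]$ with
$a_{ij}a_{ji}=1$ for all $i,j$. The matrix is \emph{consistent} if all of its
$3$-cycle products $a_{ij}a_{jk}a_{ki}$ equal $1$. The largest of these
products, $MT(A)$, is the \emph{triad measure} of inconsistency.

When only some of the comparisons have been made, we have a \emph{partial
reciprocal matrix} (PRM), and $MT$ is computed from the $3$-cycles whose
entries are all known. Many ways of supplying the other entries have been
studied; see \cite{AC,BFK,FJ} and the survey \cite{CB}. No completion can
lower $MT$. The main theorem of Furtado and Johnson \cite[Theorem 11]{FJ} is
that, if the graph of the known entries is chordal, then some completion does
not raise it.

Their proof, the only earlier one that we know, keeps the graph chordal at
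every step. It rests on the theorem from \cite{GJSW} that the missing edges of
a chordal graph can be inserted one by one without losing chordality. Each
insertion is reduced to a principal submatrix with a single unknown pair of
entries, and that problem is then solved. Trees and disconnected graphs are
treated separately.

Here we let the graph lose chordality, and keep an inequality instead: the
product around a cycle of length $k$ is at most $\alpha^{k-2}$, with $\alpha$
the triad measure of the data. For chordal data this follows by cutting cycles
along chords, and any missing entry has a value that preserves it. These two
observations are the whole proof. The ordering theorem, the reduction to a
submatrix and the gluing of components are not needed, and no other structure
theorem takes their place.

Notation is fixed in Section \ref{s2}, and the proof is in Section \ref{s3}.
Section \ref{s4}, on which the proof does not depend, records what the
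argument gives for other graphs: the exact minimum of $MT$ over all
completions, the admissible values of a missing entry, and a converse to the
chordal theorem. Section \ref{s5} is a brief summary.

The measure $MT$ is equivalent to the index $K$ of \cite{Kocz,DK}, through
$K=1-1/MT$ \cite{BR}. In \cite{BFK}, minimizing $K$ over the completions of a
PRM was expressed as a linear program. Theorem \ref{thmin} evaluates that
minimum by a formula that we have not seen elsewhere. Longer cycles were used
in \cite{KT} to define inconsistency indices for incomplete data. The
ingredients of our proof also have precedents. Choosing an entry from an
extremal path is modeled on the classical shortest path extension of a partial
metric (see \cite{DMV}). Reducing cycle inequalities to chordless cycles is a
standard device (see \cite{BM}), and cycle conditions are familiar from
positive definite completion \cite{BJL}. Finally, the calculation in our Lemma
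\ref{lentry} extends to paths of any length the one made for paths of length
$2$ in \cite[Lemma 8 and Theorem 9]{FJ}.

\section{Background\label{s2}}

In a PRM $A$, every diagonal entry is $1$ and, for $i\neq j$, the entries
$a_{ij}$ and $a_{ji}$ are either both unspecified, or both positive with
product $1$. A \emph{completion} of $A$ is a reciprocal matrix that agrees
with $A$ wherever $A$ is specified. The graph $G(A)$ has vertices
$1,\ldots,n$, and an edge $\{i,j\}$ for each specified $a_{ij}$ with
$i\neq j$.

A \emph{walk} of length $|W|=k\geq1$ is a sequence $W=i_{0}i_{1}\cdots i_{k}$
in which consecutive vertices are adjacent. Its \emph{product} is
\[
p(W)=a_{i_{0}i_{1}}a_{i_{1}i_{2}}\cdots a_{i_{k-1}i_{k}}.
\]
The walk is a \emph{path} if its vertices are distinct, and it is
\emph{closed} if $i_{k}=i_{0}$. As there are no loops, a closed walk has
length at least $2$. A \emph{cycle} is a closed walk with $k\geq3$ and
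$i_{0},\ldots,i_{k-1}$ distinct. Starting a cycle at another vertex leaves its
product unchanged, while reversing it inverts the product. A \emph{chord} of a
cycle is an edge between two of its vertices that are not neighbors along the
cycle. A graph is \emph{chordal} if all of its chordless cycles have length
$3$.

As in \cite{FJ}, $MT(A)$ is the largest product of a $3$-cycle of $G(A)$, or
$1$ if there is no $3$-cycle. Since both directions are counted,
$MT(A)\geq1$.

\section{Completions that preserve the measure: the chordal case\label{s3}}

Fix $\alpha\geq1$. The inequality that we maintain, for closed walks $W$, is
\begin{equation}
p(W)\leq\alpha^{|W|-2}. \label{cyc}
\end{equation}
Its validity for all $3$-cycles means precisely that $MT(A)\leq\alpha$. In the
two lemmas, $A$ is a PRM with any graph.

\begin{lemma}
\label{lwalk}If (\ref{cyc}) holds for all chordless cycles of $G(A)$, then it
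holds for all closed walks of $G(A)$.
\end{lemma}

\begin{proof}
We use induction on $|W|$. If $|W|=2$, then $p(W)=1$. A longer closed walk $W$
that is not a chordless cycle either repeats a vertex before its end, or is a
cycle with a chord. In the first case, cut it at that vertex into two closed
walks. In the second, cut it at the ends of the chord, and close each piece
with the chord, which is then traversed once in each direction. Either way, we
get closed walks $W_{1}$ and $W_{2}$, both shorter than $W$, with
$|W_{1}|+|W_{2}|\leq|W|+2$ and
\[
p(W)=p(W_{1})p(W_{2})\leq\alpha^{|W_{1}|+|W_{2}|-4}\leq\alpha^{|W|-2},
\]
as required.
\end{proof}

\begin{lemma}
\label{lentry}If (\ref{cyc}) holds for all closed walks of $G(A)$ and $a_{ij}$
is unspecified, then there is an $x>0$ such that (\ref{cyc}) still holds for
all closed walks after we set $a_{ij}=x$ and $a_{ji}=1/x$.
\end{lemma}

\begin{proof}
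By Lemma \ref{lwalk}, applied to the new PRM, we need only check the cycles
through the new edge. If $G(A)$ has no path from $i$ to $j$, there are none,
and any $x$ will do. Otherwise, let
\begin{equation}
x=\max\left\{  \alpha^{1-|P|}p(P):P\text{ is a path from }i\text{ to }j\text{
in }G(A)\right\}  , \label{x}
\end{equation}
and let $P_{0}$ attain the maximum. A new cycle consists either of a path $P$
from $i$ to $j$ in $G(A)$ and the step $ji$, or of a path $Q$ from $j$ to $i$
in $G(A)$ and the step $ij$. Its product is, respectively,
\[
\frac{p(P)}{x}\leq\alpha^{|P|-1}\qquad\text{or}\qquad x\,p(Q)=\alpha
^{1-|P_{0}|}\,p(P_{0}Q)\leq\alpha^{|Q|-1}.
\]
The first inequality holds by (\ref{x}), and the second by (\ref{cyc}) for the
closed walk $P_{0}Q$ of $G(A)$. As the cycle has length $|P|+1$ or $|Q|+1$, it
satisfies (\ref{cyc}).
\end{proof}

\bigskip

The theorem of Furtado and Johnson follows. The graph need not be connected.

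\begin{theorem}
\label{thmain}If $B$ is a PRM and $G(B)$ is chordal, then
$MT(\widetilde{B})=MT(B)$ for some completion $\widetilde{B}$ of $B$.
\end{theorem}

\begin{proof}
Take $\alpha=MT(B)$. The chordless cycles of $G(B)$ are $3$-cycles, so they
satisfy (\ref{cyc}), and by Lemma \ref{lwalk} so do all closed walks. Fill the
missing entries by Lemma \ref{lentry}, in any order. The $3$-cycles of the
resulting matrix $\widetilde{B}$ satisfy (\ref{cyc}) and include those of $B$,
so $MT(\widetilde{B})=\alpha$.
\end{proof}

\bigskip

In the following example, chordality is lost at the first step.

\begin{example}
Let
\[
B=\left[
\begin{array}{ccccc}
1 & 2 & 2 & ? & ?\\
1/2 & 1 & 2 & ? & ?\\
1/2 & 1/2 & 1 & 3 & ?\\
? & ? & 1/3 & 1 & 1\\
? & ? & ? & 1 & 1
\end{array}
\right]  .
\]
Its graph is chordal, and $\alpha=MT(B)=2$. The paths from $1$ to $5$ are
$1345$ and $12345$, with products $6$ and $12$, so (\ref{x}) puts
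$\max\{6/4,12/8\}=3/2$ in position $(1,5)$. This creates the chordless cycle
$13451$, with product $4=\alpha^{2}$. Continuing with positions $(1,4)$,
$(2,4)$, $(2,5)$ and $(3,5)$, we reach
\[
\widetilde{B}=\left[
\begin{array}{ccccc}
1 & 2 & 2 & 3 & 3/2\\
1/2 & 1 & 2 & 3 & 3/2\\
1/2 & 1/2 & 1 & 3 & 3/2\\
1/3 & 1/3 & 1/3 & 1 & 1\\
2/3 & 2/3 & 2/3 & 1 & 1
\end{array}
\right]  ,
\]
in which every $3$-cycle product is $2$ or $1/2$.
\end{example}

In larger problems there is no need to list the paths. If each step $rs$ is
given the cost $\log(\alpha/a_{rs})$, then, by (\ref{cyc}), no closed walk has
negative cost, and $\log(\alpha/x)$ is the least cost of a path from $i$ to
$j$. So (\ref{x}) is an ordinary shortest path computation.

\section{Completions that minimize the measure: the general case\label{s4}}

Chordality served only to identify the chordless cycles. For any PRM $A$,
define
\[
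MC(A)=\max\left\{  p(\gamma)^{1/(|\gamma|-2)}:\gamma\text{ is a chordless
cycle of }G(A)\right\}  ,
\]
with $MC(A)=1$ if $G(A)$ has no cycles. This is the least $\alpha\geq1$ for
which all chordless cycles satisfy (\ref{cyc}).

\begin{theorem}
\label{thmin}For every PRM $A$, the minimum of $MT(\widetilde{A})$ over the
completions $\widetilde{A}$ of $A$ is $MC(A)$.
\end{theorem}

\begin{proof}
With $\alpha=MC(A)$, Lemmas \ref{lwalk} and \ref{lentry} give a completion
whose measure is at most $MC(A)$. Conversely, let $\widetilde{A}$ be any
completion. Its graph is complete, so Lemma \ref{lwalk} applies to it with
$\alpha=MT(\widetilde{A})$. In particular, the cycles of $G(A)$ satisfy
(\ref{cyc}) for this $\alpha$, and $MC(A)\leq MT(\widetilde{A})$.
\end{proof}

\begin{example}
The PRM
\[
A=\left[
\begin{array}{ccccc}
1 & ? & 3/2 & 2 & ?\\
? & 1 & 1/2 & ? & 4\\
2/3 & 2 & 1 & ? & ?\\
1/2 & ? & ? & 1 & 1/3\\
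? & 1/4 & ? & 3 & 1
\end{array}
\right]
\]
is taken from \cite[Section 3]{BFK}. Its graph is the $5$-cycle $132541$,
whose product is $18$. An optimal completion therefore has $MT=18^{1/3}$, or
$K=1-18^{-1/3}\approx0.618$. This agrees with the value $0.62$ obtained there
by linear programming.
\end{example}

We can also say exactly which values a missing entry may take. A path is
\emph{induced} if no edge joins two of its nonconsecutive vertices.

\begin{theorem}
\label{thrange}Let $A$ be a PRM with $a_{ij}$ unspecified, let
$\alpha\geq MC(A)$, and let $x>0$. Then $A$ has a completion $\widetilde{A}$
with $i,j$ entry $x$ and $MT(\widetilde{A})\leq\alpha$ if and only if
\begin{equation}
\alpha^{1-|P|}p(P)\leq x\leq\alpha^{|P|-1}p(P) \label{range}
\end{equation}
for every induced path $P$ from $i$ to $j$ in $G(A)$.
\end{theorem}

\begin{proof}
Set $a_{ij}=x$ and $a_{ji}=1/x$. By Theorem \ref{thmin}, the desired
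completion exists if and only if the chordless cycles of the new graph satisfy
(\ref{cyc}). Those that avoid the new edge do so, by Lemma \ref{lwalk} applied
to $A$. The others are exactly the induced paths $P$ from $i$ to $j$, closed
by the new edge and traversed in either direction. Their products are $p(P)/x$
and $x/p(P)$, so for them (\ref{cyc}) becomes (\ref{range}).
\end{proof}

\bigskip

If $\{i,j\}$ is the only missing edge, then $MC(A)=MT(A)$, the induced paths
from $i$ to $j$ are those of length $2$, and (\ref{range}) with $\alpha=MT(A)$
is the interval of \cite[Theorem 9]{FJ}. Taking $\alpha=1$ recovers
\cite[Theorem 6]{FJ}: a PRM whose cycle products all equal $1$ has a
consistent completion, and (\ref{range}) determines this completion when the
graph is connected.

Finally, Theorem \ref{thmain} extends to no other graph.

\begin{theorem}
\label{thconv}If $G$ is not chordal, then there is a PRM $A$ with graph $G$
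such that $MT(\widetilde{A})>MT(A)$ for every completion $\widetilde{A}$.
\end{theorem}

\begin{proof}
Let $\gamma$ be a chordless cycle of length $k\geq4$. Put $a_{rs}=2$ and
$a_{sr}=1/2$ for each step $rs$ of $\gamma$, and let the other specified
entries be $1$. A $3$-cycle shares at most one edge with $\gamma$, as
otherwise $\gamma$ would have a chord. Hence
$MT(A)\leq2<2^{k/(k-2)}\leq MC(A)$, and Theorem \ref{thmin} applies.
\end{proof}

\bigskip

Here one cannot always take $MT(A)=1$. If $G$ is a $4$-cycle together with a
vertex $5$ adjacent to all of its vertices, then $G$ is not chordal, yet every
PRM $A$ with graph $G$ and $MT(A)=1$ has the consistent completion
$[a_{i5}a_{5j}]$. Thus the ``only if'' part of \cite[Theorem 2]{FJ}, on
consistent completions, does not hold as stated. This has no effect on their
main theorem.

\section{Conclusions\label{s5}}

The bound $p(W)\leq\alpha^{|W|-2}$ passes from chordless cycles to all closed
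walks, and it survives a suitable choice of any missing entry. For a chordal
graph, these two facts prove the completion theorem of \cite{FJ} directly from
the definitions. For any graph, they show that the least triad measure of a
completion is determined by the products and lengths of the chordless cycles
in the data.

\end{document}
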